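# A short convergence proof for an adaptive extragradient subgradient algorithm for pseudomonotone quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main convergence theorem of Thang and Le for their self-adaptive extragradient subgradient algorithm in Hilbert spaces. The bifunction is pseudomonotone, weakly upper semicontinuous and convex in its second variable, with Lipschitz diagonal subdifferential. The constraint mapping is M-continuous with closed convex values, and one point solves the equilibrium problems on all constraint sets visited by the iterates. Under these assumptions all weak cluster points are solutions, and the iterates converge weakly if the bifunction is strictly monotone. One application of Pythagoras' theorem controls the correction step, and one passage to the limit gives both conclusions.

**Keywords:** Quasi-equilibrium problem, pseudomonotone bifunction, projection and contraction method, adaptive step size, weak convergence

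## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. We are given a mapping $T:C\to2^C$ with nonempty closed convex values and a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal. The quasi-equilibrium problem reads

$$\text{(QEP)}\qquad\text{Find } q\in T(q)\text{ with } f(q,z)\ge0\text{ for every } z\in T(q).$$

Its solution set is written $Sol(QEP)$. Two special cases are classical.

- The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a quasi-variational inequality.
- The choice $T\equiv C$ gives the equilibrium problem of [1].

Projection and extragradient methods for (QEP) are usually analysed by assuming that a single point solves the equilibrium problem on every set $T(x)$, $x\in C$ (see e.g. [2, 3]). Thang and Le [4] introduced a method without line search, recalled below as Algorithm 1, and required this only along its iterates $\{x^k\}$:

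$$T^*:=\Big\{p\in\bigcap_{k}T(x^k)\ \Big|\ f(p,z)\ge0\ \ \forall z\in\bigcup_kT(x^k)\Big\}\ne\emptyset.\tag{1}$$

Their main result [4, Theorem 15] assumes (1), M-continuity of $T$, and conditions $(A_1)$–$(A_3)$ of Section 3. It states that all weak cluster points of $\{x^k\}$ solve (QEP), and that $\{x^k\}$ converges weakly if $f$ is also strictly monotone. We know of no earlier proof other than the one in [4].

The purpose of this note is to prove the same theorem more simply. There are three simplifications.

- The correction length $\tau_k$ is a quotient. In [4] its numerator and denominator are estimated separately, and a zero denominator needs its own argument. We never estimate $\tau_k$. Its formula describes an orthogonal projection, and Pythagoras' theorem replaces all these steps and gives a better constant.
- In [4], convergence of the whole sequence takes a second limit argument and Opial's lemma. We need neither. The limit that identifies a cluster point $q$ shows at once that $q$ and each $p\in T^*$ solve the same equilibrium problem, namely the one on $T(q)$.
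- Convergence of the step sizes is read off from one monotone sequence, without splitting their variation into positive and negative parts.

The individual tools have earlier sources. For variational inequalities, Algorithm 1 is the projection and contraction method of He [5] and Sun [6], with a step size rule of the kind used by Liu and Yang [7]. The chain of three inequalities and the completion of the square in Lemma 6 follow Cai, Gu and He [8]; see also [9, Lemma 3.3]. The convergence proof in [9], like that in [4], then estimates the quotient and uses Opial's lemma. Comparing the optimal correction length with the unit length is an idea of He and his coauthors [8, 10]. Viewing a correction as an orthogonal projection under a relative error bound is in the spirit of Solodov and Svaiter [11]. The limit over varying sets is Mosco's [12], and adding the tail of a series to obtain monotonicity is a standard device. Our contribution is the shorter route to the theorem of [4].

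Section 2 lists the definitions and textbook facts that we use. Section 3 contains the algorithm and the complete proof. Section 4, which the proof does not need, discusses strong convergence and the Mann variant of the algorithm.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $\to$ for norm convergence, $P_D$ for the metric projection onto $D$, and $d^H$ for the Hausdorff distance. A weak cluster point is the weak limit of a subsequence.

**Definition 1** (See [4, 12]). The mapping $T$ is *M-continuous* if the following hold whenever $x^k\rightharpoonup x$ in $C$.

- (C1) If $y^k\in T(x^k)$ and $y^k\rightharpoonup y$, then $y\in T(x)$.
- (C2) Each $z\in T(x)$ is the norm limit of a sequence $z^k\in T(x^k)$.

**Definition 2** The bifunction $f$ is

- (i) *pseudomonotone* if, for $x,y\in C$, the inequality $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (ii) *strictly monotone* if $f(x,y)+f(y,x)<0$ for all distinct $x,y\in C$.

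**Lemma 3** (See e.g. [13], Chapters 2 and 3).

*(i) A nonempty closed convex set $D\subset\mathcal H$ is weakly closed, and $\langle x-P_D(x),z-P_D(x)\rangle\le0$ for all $x\in\mathcal H$ and $z\in D$.*

*(ii) A bounded sequence in $\mathcal H$ has a weak cluster point. If it has only one, it converges weakly to that point.*

## 3 Convergence of the projection algorithm

The assumptions on $f$ are those of [4]. Put

$$\partial_2f(x,x)=\{\xi\in\mathcal H\mid\langle\xi,z-x\rangle\le f(x,z)\ \ \forall z\in C\}.$$

- $(A_1)$ $f$ vanishes on the diagonal, is pseudomonotone, and is sequentially weakly upper semicontinuous on $C\times C$.
- $(A_2)$ For each $x\in C$, the function $f(x,\cdot)$ is convex and subdifferentiable on $C$.
- $(A_3)$ For some $L>0$ and all $x,y\in C$, one has $d^H(\partial_2f(x,x),\partial_2f(y,y))\le L\|x-y\|$.

**Algorithm 1** (Thang and Le [4]). Choose $x^0\in C$, $\lambda_0>0$, $\nu\in(0,1)$, $L^*>L$, $\gamma\in(0,2)$, and positive summable sequences $\{\rho_k\}$, $\{\kappa_k\}$. Put $\gamma_k=\gamma+\kappa_k$. For $k=0,1,\dots$, pick $u^k\in\partial_2f(x^k,x^k)$ and compute

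$$y^k=P_{T(x^k)}(x^k-\lambda_ku^k),\qquad r^k=x^k-y^k,\tag{2}$$

$$v^k\in\partial_2f(y^k,y^k)\quad\text{with}\quad\|u^k-v^k\|\le L^*\|r^k\|,\tag{3}$$

$$d^k=r^k-\lambda_k(u^k-v^k),\qquad\tau_k=\gamma_k\frac{|\langle r^k,d^k\rangle|}{\|d^k\|^2},\tag{4}$$

$$x^{k+1}=P_{T(x^k)}(x^k-\tau_k\lambda_kv^k),\tag{5}$$

$$\lambda_{k+1}=\min\Big\{\frac{\nu\|r^k\|}{\|u^k-v^k\|},\ \lambda_k+\rho_k\Big\}.\tag{6}$$

Here $\tau_k=0$ if $d^k=0$, and the quotient in (6) is $+\infty$ if $u^k=v^k$.

**Remark 4** (i) The choice (3) is possible. By $(A_2)$, the closed convex set $\partial_2f(y^k,y^k)$ is nonempty, and by $(A_3)$ its point nearest to $u^k$ qualifies.

(ii) In [4] the algorithm stops when $u^k$, $r^k$ or $v^k$ is zero, and the convergence theorem concerns infinite runs. We never use that these vectors are nonzero, so our proof covers every infinite run, with or without the stopping tests.

In the two lemmas below, $(A_1)$–$(A_3)$ are in force. The first lemma says that $d^k$ approximates $r^k$ with a relative error that is eventually less than one.

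**Lemma 5** *The sequence $\{\lambda_k\}$ has a positive limit, and*

$$\|r^k-d^k\|\le\theta_k\|r^k\|,\qquad\text{where }\ \theta_k:=\nu\lambda_k/\lambda_{k+1}\to\nu.\tag{7}$$

*Proof.* By (3), the quotient in (6) is at least $\nu/L^*$, so $\lambda_k\ge\min\{\lambda_0,\nu/L^*\}$ for all $k$. By (6), the sequence $\lambda_k+\sum_{i\ge k}\rho_i$ is nonincreasing. The tails of the series tend to zero, so $\{\lambda_k\}$ has a positive limit. Finally, $\|r^k-d^k\|=\lambda_k\|u^k-v^k\|$ by (4), and $\lambda_{k+1}\|u^k-v^k\|\le\nu\|r^k\|$ by (6). □

Note that $d^k-\lambda_kv^k=(x^k-\lambda_ku^k)-y^k$. Hence Lemma 3(i) applied to (2), followed by the inclusion in (3), gives

$$\langle d^k,z-y^k\rangle\le\lambda_k\langle v^k,z-y^k\rangle\le\lambda_kf(y^k,z)\qquad\forall z\in T(x^k).\tag{8}$$

**Lemma 6** *If $p\in T^*$, $\theta_k\le1$ and $\gamma_k\le2$, then*

$$\|x^k-p\|^2-\|x^{k+1}-p\|^2\ge\gamma_k(2-\gamma_k)(1-\theta_k^2)\|r^k\|^2.\tag{9}$$

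*Proof.* Let $e$ be the orthogonal projection of $r^k$ onto the subspace $\mathbb Rd^k$. By (7) we have $\langle r^k,d^k\rangle\ge0$, so (4) says that $\tau_kd^k=\gamma_ke$ (both sides vanish if $d^k=0$). Since $e$ is at least as close to $r^k$ as $d^k$ is, Pythagoras' theorem and (7) give

$$\langle e,r^k\rangle=\|e\|^2=\|r^k\|^2-\|r^k-e\|^2\ge(1-\theta_k^2)\|r^k\|^2.\tag{10}$$

As $p\in T^*$, we have $f(p,y^k)\ge0$, so pseudomonotonicity yields $\langle v^k,p-y^k\rangle\le f(y^k,p)\le0$. With $s=x^k-x^{k+1}$, we obtain

$$\begin{aligned}
\langle s,x^{k+1}-p\rangle&\ge\tau_k\lambda_k\langle v^k,x^{k+1}-p\rangle&&\text{(by (5) and Lemma 3(i))}\\
&\ge\tau_k\lambda_k\langle v^k,x^{k+1}-y^k\rangle&&\text{(as }\langle v^k,p-y^k\rangle\le0)\\
&\ge\tau_k\langle d^k,x^{k+1}-y^k\rangle=\gamma_k\langle e,r^k-s\rangle&&\text{(by (8))}.
\end{aligned}$$

Since $\langle e,r^k\rangle=\|e\|^2$, it follows that

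$$\|x^k-p\|^2-\|x^{k+1}-p\|^2=\|s\|^2+2\langle s,x^{k+1}-p\rangle\ge\|s-\gamma_ke\|^2+\gamma_k(2-\gamma_k)\|e\|^2.$$

Now (10) gives (9). □

We can now prove [4, Theorem 15].

**Theorem 7** *Let $(A_1)$–$(A_3)$ hold, and let $T$ be M-continuous with nonempty closed convex values. Let $\{x^k\}$ be an infinite sequence produced by Algorithm 1 for which $T^*\ne\emptyset$. Then all weak cluster points of $\{x^k\}$ lie in $Sol(QEP)$. If moreover $f$ is strictly monotone, then $\{x^k\}$ converges weakly to a point of $Sol(QEP)$.*

*Proof.* Fix $p\in T^*$. Since $\theta_k\to\nu$ and $\gamma_k\to\gamma$, inequality (9) holds for all large $k$, with a coefficient tending to $\gamma(2-\gamma)(1-\nu^2)>0$. Thus $\|x^k-p\|$ is eventually nonincreasing, $\{x^k\}$ is bounded, and $r^k\to0$. By (7), also $d^k\to0$.

Let $x^k\rightharpoonup q$ along a subsequence, and restrict $k$ to this subsequence. Then $q\in C$ and $y^k\rightharpoonup q$. Both $y^k$ and $p$ lie in $T(x^k)$, so (C1) gives $q,p\in T(q)$.

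Given $z\in T(q)$, use (C2) to choose $z^k\in T(x^k)$ with $z^k\to z$. By (8) and (1),

$$f(y^k,z^k)\ge\lambda_k^{-1}\langle d^k,z^k-y^k\rangle\qquad\text{and}\qquad f(p,z^k)\ge0.$$

The first lower bound tends to zero, because $d^k\to0$ while $\lambda_k^{-1}$ and $z^k-y^k$ stay bounded. Upper semicontinuity of $f$ therefore yields

$$f(q,z)\ge0\qquad\text{and}\qquad f(p,z)\ge0\qquad\forall z\in T(q).\tag{11}$$

The first inequality shows that $q\in Sol(QEP)$.

Taking $z=p$ in the first inequality and $z=q$ in the second gives $f(q,p)+f(p,q)\ge0$. If $f$ is strictly monotone, this forces $q=p$. By Lemma 3(ii), the whole sequence then converges weakly to $p$, which is a solution by the first part. □

**Remark 8** (i) In place of the factor $1-\theta_k^2$ in (9), [4, Lemma 13] has the smaller factor $(1-\theta_k)^2/(1+\theta_k)^2$. For $\nu=1/2$, their limits are $3/4$ and $1/9$.

(ii) Conditions $(A_2)$ and $(A_3)$ served only to make the choices of $u^k$ and $v^k$ possible. The proof applies to any run satisfying (2)–(6).

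(iii) Upper semicontinuity was used only along pairs $(a^k,b^k)$ with $a^k\rightharpoonup a$ and $b^k\to b$. This is weaker than the requirement in $(A_1)$. For instance, $f(x,y)=\langle x,y-x\rangle$ on $C=\ell^2$ has the weaker property, because the norm is weakly lower semicontinuous. It violates $(A_1)$, because $f(h^k,2h^k)=1>f(0,0)$ for an orthonormal sequence $\{h^k\}$.

## 4 Strong convergence and the Mann variant

Put $\Pi(x)=P_{T(x)}(x)$. Algorithm 2 of [4] differs from Algorithm 1 only in step (5). It calls the right-hand side of (5) $w^k$ and sets

$$x^{k+1}=(1-\alpha_k)w^k+\alpha_k\Pi(w^k),$$

with $\alpha_k$ in a compact subinterval of $(0,1)$. The mapping $T$ is *hemicompact* if every sequence $\{a^k\}\subset C$ with $\operatorname{dist}(a^k,T(a^k))\to0$ has a norm convergent subsequence.

**Proposition 9** *Let $f$ and $T$ be as in Theorem 7. Let $\{x^k\}$ be an infinite sequence produced by either algorithm, and let $p\in T^*$. For Algorithm 2, assume also that $\|\Pi(x)-p\|\le\|x-p\|$ for all $x\in C$. Then the conclusions of Theorem 7 hold. If moreover $f$ is strictly monotone and $T$ is hemicompact, then $x^k\to p$.*

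*Proof.* For Algorithm 2, the proof of Lemma 6 gives (9) with $w^k$ in place of $x^{k+1}$. Since $\|x^{k+1}-p\|\le\|w^k-p\|$, inequality (9) itself holds, and the proof of Theorem 7 applies unchanged.

For the last assertion, note that $\operatorname{dist}(x^k,T(x^k))\le\|r^k\|\to0$. So a subsequence converges in norm, necessarily to the weak limit $p$. As $\|x^k-p\|$ is eventually nonincreasing, it tends to zero. □

This contains the case of [4, Theorem 20] in which (C1) holds, and shows that strong convergence in that case does not require the Mann step. The next example shows that (C1) cannot be omitted for either algorithm.

**Example 10** Let $\mathcal H=C=\mathbb R$ and

$$f(x,y)=\max\{x-1,0\}\,(y-x),\qquad T(x)=\begin{cases}\{0\}&\text{if }x\le1,\\ [0,(1+x)/2]&\text{if }x>1.\end{cases}$$

Then $(A_1)$–$(A_3)$ and (C2) hold, and $T$ is hemicompact. The only fixed point of $T$ is $0$. Moreover, $|\Pi(x)|\le|x|$ for all $x$, and $0\in T^*$ for every run.

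Take $x^0=2$, $\lambda_0=\nu=1/4$, $\gamma=1$, $\kappa_k\le1$ and $\alpha_k=1/2$. If $x^k=1+t$ with $t>0$ and $\lambda_k=1/4$, then

$$y^k=1+\tfrac t2,\qquad d^k=\tfrac{3t}8,\qquad\tau_k\lambda_kv^k=\tfrac{\gamma_kt}6\le\tfrac t3,\qquad\lambda_{k+1}=\tfrac14.$$

Hence $x^{k+1}=1+t/2$ in Algorithm 1 and $x^{k+1}=1+3t/8$ in Algorithm 2. No stopping test is met, and $x^k\to1\notin T(1)$. In particular, the first assertion of [4, Theorem 20], which is stated without (C1), needs an additional hypothesis. □
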